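# Universal Consistency of Online Distributed Regression under Arbitrary Asynchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scheme of Biau and Zenine, several processors run Révész's recursive regression estimate and average their values through delayed messages. Its consistency has been studied in mean, for bounded responses, on connected networks with bounded delays. We characterize the schedules on which the scheme is consistent: the sum of the learning rates met by a random walk that follows the messages backward must tend to infinity in probability. Neither connectivity nor bounded delays is needed. Together with a counting condition on the step sizes, this criterion is necessary and sufficient for strong universal $L^p$ consistency, for every $1<p<\infty$. We also obtain sharp thresholds for bandwidths and delays, and the minimax rate with a linear speed-up on well-mixing networks.

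## 1 Introduction

A network that learns from streams of data has little control over the conditions in which it runs. In particular:

(i) links may fail permanently, and delays may grow;

(ii) processors may pause, and may tune their updates by their own clocks;

(iii) the responses may be unbounded, and the user sees a single run of the algorithm.

We study nonparametric regression under these conditions. The pair $(X,Y)$ takes values in $\mathbb R^d\times\mathbb R$, $\mu$ is the law of $X$, and the target is $r(x)=\mathbb E[Y\mid X=x]$. Biau and Zenine (2014) let each of $M$ processors interleave the recursive updates of Révész (1973, 1977) with convex combinations of values received from the others. Their Theorem 3.1 states that the estimate $r_t^i$ held by processor $i$ at time $t$ satisfies

$$\mathbb E\int|r^i_t-r|^2\,d\mu\to0. \tag{1.1}$$

It requires a bounded $Y$, a strongly connected network, bounded delays and intercommunication intervals, and combining weights bounded away from zero. The learning rates are of order $1/t$, and the bandwidths satisfy $\sum_t t^{-2}h_t^{-2d}<\infty$. The proof compares all processors with one agreement sequence, following Tsitsiklis et al. (1986) and Blondel et al. (2005).

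Our Theorem 3.1 replaces all the network assumptions by one condition, which is necessary as well as sufficient. It determines exactly when

$$\int|r^i_t-r|^p\,d\mu\to0\quad\text{almost surely} \tag{1.2}$$

holds for every processor and every distribution with $\mathbb E|Y|^p<\infty$. In particular, with the networks and tuning of Biau and Zenine and the usual kernels, both (1.1) and (1.2) with $p=2$ hold as soon as $\mathbb EY^2<\infty$. We bound the kernel from both sides, whereas they bound it from above only. Some addition is unavoidable: Section 4.2 gives a counterexample to their statement, and a corrected version for their kernels.

For one processor, strong universal consistency is due to Györfi and Walk (1997). See also Walk (2001), Györfi et al. (2002, Chapter 25) and, for Hilbert-valued responses, Tamás and Csáji (2023). The customary hypothesis is square summability of the step sizes, which our condition for $p=2$ weakens. Nguyen et al. (2026) relate step sizes to noise moments for a single stochastic approximation recursion. Redder et al. (2023) give sufficient conditions for distributed stochastic approximation with unbounded random delays. Distributed regression from batch samples is treated by Chang et al. (2016), Richards and Rebeschini (2019), and Jiang and Vidyashankar (2026). We know of no earlier characterization of the consistent schedules, and of no earlier almost sure result or rate for the asynchronous scheme.

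Three of our tools are borrowed. The duality between averaging and a backward Markov chain is classical (Holley and Liggett, 1975; see also Parasnis et al., 2022). The kernel class is essentially that of Greblicki et al. (1984). Counting the step sizes above a level goes back to Jamison et al. (1965). The main new ingredient is Lemma 5.3, a maximal inequality over all processors and all times whose constant does not depend on the schedule.

Section 2 describes the model and Section 3 states the results. Section 4 discusses implementation and examples. The proofs are in Section 5.

## 2 A model for distributed regression

A *node* is a pair $v=(i,t)$ with $1\le i\le M$ and $t\ge1$. Its time is $|v|=t$, and we write $r_v$ or $r^i_t$ interchangeably. The observations $(X_v,Y_v)$ attached to the nodes are independent copies of $(X,Y)$. Let $\mathcal I$ be the set of nodes of time 1.

A *schedule* consists of three deterministic objects:

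- weights $a_t^{ij}\ge0$ with $\sum_ja_t^{ij}=1$;
- sending times $1\le\tau_t^{ij}\le t$;
- sets $T^i$ of instants at which processor $i$ computes.

The set of computing nodes, $\mathcal C=\{(i,t+1):t\in T^i\}$, is assumed to be infinite. Nothing else is required of a schedule. Put

$$P\big((i,t+1),(j,\tau_t^{ij})\big)=a_t^{ij},\qquad (Pz)_v=\sum_uP(v,u)z_u,$$

all other entries of $P$ being zero. In particular, $(Pz)_v=0$ on $\mathcal I$.

Each $v\in\mathcal C$ has a deterministic learning rate $\varepsilon_v>0$ and a measurable kernel $K_v\ge0$. We set $\varepsilon_v=0$ outside $\mathcal C$. Let $w_v(x)$ equal $\varepsilon_vK_v(x,X_v)$ on $\mathcal C$, 1 on $\mathcal I$, and 0 elsewhere. The estimates are defined by

$$r_v(x)=\big(1-w_v(x)\big)(Pr(x))_v+w_v(x)Y_v. \tag{2.1}$$

The algorithm of Biau and Zenine is the case in which $a_t^{ii}=1$ and $\tau^{ii}_t=t$ for $t\in T^i$, so that a processor never combines and computes at once.

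The *backward chain* $V_0,V_1,\dots,V_\nu$ moves according to $P$ until it reaches $\mathcal I$, at step $\nu$. Its time decreases strictly at each step. We write $\mathbf P_v$ and $\mathbf E_v$ for probability and expectation over the chain started at $v$, with the data held fixed. Define

$$\Lambda=\sum_{k\le\nu}\varepsilon_{V_k},\qquad F_v=\mathbf E_ve^{-\Lambda},\qquad \phi(v,u)=\mathbf P_v(\text{the chain visits }u).$$

## 3 Assumptions and main results

The only standing assumption concerns the local updates.

**Assumption 1 (Kernels).** There are $c\in(0,1]$, bandwidths $h_u>0$, and a nonincreasing function $L:[0,\infty)\to[0,\infty)$ with $0<\int_{\mathbb R^d}L(\|z\|)dz<\infty$, such that for $u\in\mathcal C$:

**(a)** $cL(\|x-z\|/h_u)\le h_u^dK_u(x,z)\le L(\|x-z\|/h_u)$ for all $x,z$;

**(b)** $h_u\to0$ as $|u|\to\infty$, and $\gamma_u:=\sup_{x,z}\varepsilon_uK_u(x,z)\le1$.

The naive, Epanechnikov and Gaussian kernels satisfy (a). We call $\gamma_u$ the *gain* of $u$. It is of exact order $\varepsilon_u/h_u^d$. Let

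$$N(s)=\#\{u\in\mathcal C:\gamma_u>s\},\qquad\gamma_n^*=\inf\{s>0:N(s)<n\},$$

so that $(\gamma_n^*)$ is the decreasing rearrangement of the gains. The condition on the network is

$$F^i_t\to0\quad\text{as }t\to\infty,\text{ for every }i. \tag{F}$$

Equivalently, $\Lambda\to\infty$ in probability under $\mathbf P_{(i,t)}$. For one processor without delays, this is the familiar requirement $\sum_t\varepsilon_t=\infty$.

**Theorem 3.1.** *Consider any schedule, and let Assumption 1 hold.*

*(i) Convergence (1.1) holds for all $i$ and all distributions with bounded $Y$ if and only if (F) holds and $\gamma_n^*\to0$. It then holds whenever $\mathbb E[Y^2\log^+|Y|]<\infty$.*

*(ii) If (F) holds and $\sum_n\gamma_n^*/n<\infty$, then (1.1) holds for all $i$ whenever $\mathbb EY^2<\infty$.*

*(iii) Let $1<p<\infty$. Convergence (1.2) holds for all $i$ and all distributions with $\mathbb E|Y|^p<\infty$ if and only if (F) holds and $\gamma_n^*=O(n^{-1/p})$. In that case, almost surely, $r^i_t(x)\to r(x)$ for $\mu$-almost all $x$.*

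**Remark 3.1.** In the sufficiency statements, the conclusion for processor $i$ uses $F_t^i\to0$ for that $i$ only. The other processors may stop for good.

The next assumption gives a convenient way to check (F).

**Assumption 2 (Regular computing and delays).** There are an integer $B\ge1$, a number $\beta>0$ and a nondecreasing sequence $(D_s)$ of positive integers such that:

**(a)** from every node, with probability at least $\beta$, one of the first $B$ positions of the chain lies in $\mathcal C\cup\mathcal I$;

**(b)** $P(v,u)>0$ implies $|v|-|u|\le D_{|u|}$.

Part (b) says that a value produced at time $s$ is not used after time $s+D_s$. Part (a) does not require connectivity. For example, suppose that $a_t^{ii}\ge\alpha>0$, that $\tau_t^{ii}=t$, and that each processor computes at least once in any $B$ consecutive instants. Keeping the chain on its own processor then gives (a) with $\beta=\alpha^B$.

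By a *standard schedule* we mean one with the following properties, all of which follow from Assumptions 1–5 of Biau and Zenine:

- the weights $a_t^{ii}$ and all nonzero weights are at least $\alpha>0$;
- $\tau_t^{ii}=t$ and $t-\tau_t^{ij}\le B_1$;
- the links $(i,j)$ with $a_t^{ij}>0$ infinitely often form a strongly connected graph, and each of them is used in every $B_2+1$ consecutive instants;
- some processor computes at every instant.

**Proposition 3.1.** *(i) Every standard schedule satisfies Assumption 2 with $D_s\equiv B_1+1$.*

*(ii) Let Assumption 2 hold, with $\varepsilon_u\ge C_1/|u|$ on $\mathcal C$ for some $C_1>0$. If $\sum_s1/(sD_s)=\infty$, then (F) holds.*

*(iii) If $\sum_s1/(sD_s)<\infty$, there is a two-processor schedule satisfying Assumption 2 with this sequence for which (F) fails whenever $\varepsilon_u=O(1/|u|)$.*

Delays of order $\log s$ are therefore harmless, while delays of order $(\log s)^{1+\delta}$ can destroy consistency.

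**Corollary 3.1.** *Let Assumption 1 hold, with $C_1/|u|\le\varepsilon_u\le C_2/|u|$ and $h_u=h_{|u|}$ on $\mathcal C$, where $(th_t^d)$ is nondecreasing. Assume (F), which is automatic for a standard schedule. Then the following holds for every $\mu$.*

| Bandwidths | Response | Conclusion |
|---|---|---|
| $th_t^d\to\infty$ | $\mathbb E[Y^2\log^+\lvert Y\rvert]<\infty$ | (1.1) |
| $\sum_t1/(t^2h_t^d)<\infty$ | $\mathbb EY^2<\infty$ | (1.1) |
| $\liminf_t th_t^{2d}>0$ | $\mathbb EY^2<\infty$ | (1.1), and (1.2) with $p=2$ |

*If some processor computes at every instant, the first and third bandwidth conditions are also necessary.*

Indeed, put $\bar\gamma_t=1/(th_t^d)$. Up to constants, $\gamma_n^*$ is at most $\bar\gamma_{\lceil n/M\rceil}$. It is at least a constant times $\bar\gamma_{n+1}$ when some processor computes at every instant.

The bandwidth conditions of Biau and Zenine force $th_t^{2d}\to\infty$, so they imply all three conditions in the table. For $h_t=t^{-a}$, the admissible range for (1.1) grows from $0<a<1/(2d)$ to $0<a<1/d$.

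We do not claim that the second condition is necessary for each fixed schedule. It is, however, the best condition that is valid for all schedules.

**Proposition 3.2.** *Take one processor without delays, the naive kernel $K_t(x,z)=h_t^{-d}\mathbf 1_{[\|x-z\|\le h_t]}$, and learning rates $1/t$. Suppose that, for large $t$, $h_t$ decreases to 0 and $th_t^d\ge1$ is nondecreasing. If $\sum_t1/(t^2h_t^d)=\infty$, there are computing times satisfying (F) and a distribution with $\mathbb EY^2<\infty$ such that*
$$\limsup_t\mathbb E\int|r_t^1-r|^2d\mu=\infty.$$

This applies to $h_t^d=(\log t)/t$, although $th_t^d\to\infty$ in that case.

Consistency does not need communication, but the rate of convergence benefits from it. Let $M_0\ge1$ and an integer $n_0\ge1$ satisfy

$$\phi(v,u)\le1/M_0\quad\text{whenever }|v|-|u|\ge n_0. \tag{3.1}$$

The number $M_0$ acts as an effective number of processors. The choice $M_0=n_0=1$ is always allowed.

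**Theorem 3.2.** *Let Assumption 1(a) hold with $L=0$ on $(1,\infty)$, let Assumption 2 hold with $D_s\equiv D$, and assume (3.1). Suppose that $\mu$ has bounded support $\mathcal S$, that $r$ is Lipschitz on $\mathcal S$, that $\operatorname{Var}(Y\mid X)$ is bounded, and that for some $c_-,c_+>0$,*
$$c_-h^d\le\int L(\|x-z\|/h)\,\mu(dz)\le c_+h^d\qquad(x\in\mathcal S,\ 0<h\le1).$$
*Choose $\kappa\ge3BD/(\beta cc_-)$. At computing nodes of time $t$, use*
$$\varepsilon_t=\kappa/t,\qquad h_t=\max\big\{(M_0t)^{-1/(d+2)},(\kappa L(0)/t)^{1/d}\big\}.$$
*Then, for all $i$ and all $t\ge2M_0n_0$,*
$$\sup_{x\in\mathcal S}\mathbb E|r_t^i(x)-r(x)|^2\le C\big\{(M_0t)^{-2/(d+2)}+t^{-2/d}\big\}.$$
*The constant $C$ depends only on $d,L,c_+,\kappa,B,D$, the diameter of $\mathcal S$, the Lipschitz constant and the variance bound.*

The minimax rate for Lipschitz regression from $n$ observations is $n^{-2/(d+2)}$ (Stone, 1982). Every standard schedule thus attains the optimal exponent. The corresponding bandwidth violates the summability condition of Biau and Zenine for all $d\ge2$. A lower bound on $\kappa$ in terms of the design is already needed for one processor (Mokkadem et al., 2009).

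## 4 Implementation and examples

### 4.1 Checking and tuning a schedule

Condition (F) can be monitored while the algorithm runs. By the Markov property, $F_v=1$ on $\mathcal I$ and $F_v=e^{-\varepsilon_v}(PF)_v$ elsewhere. Each processor can therefore compute its own $F_t^i$ if one scalar is appended to each message.

The conditions on the gains do not involve a global clock. If each processor uses a gain $O(n^{-1/p})$ at its own $n$-th computation, then $\gamma_n^*=O(n^{-1/p})$, whatever the relative speeds of the processors.

For an example of speed-up, consider an idealized version of the periodic averaging in the experiments of Biau and Zenine. All $M\ge2$ processors compute, except at multiples of an integer $\tau\ge2$. At those instants they average, without delay, by a fixed symmetric stochastic matrix. Suppose that all its eigenvalues but one have modulus at most $\rho\in(0,1)$.

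Assumption 2 then holds with $B=2$ and $\beta=D=1$. Also, $\phi(v,u)\le1/M+\rho^{\lfloor(|v|-|u|)/\tau\rfloor}$, so (3.1) holds with
$$M_0=M/2,\qquad n_0=\tau\lceil\log M/\log(1/\rho)\rceil.$$
Once $t\ge\max(Mn_0,M^{d/2})$, Theorem 3.2 gives every processor a risk of order $(Mt)^{-2/(d+2)}$, uniformly in $M$. This is the minimax rate for the pooled sample.

### 4.2 Kernels bounded only from above

Instead of Assumption 1(a), Biau and Zenine take symmetric kernels that satisfy only the upper bound, with $s^dL(s)\to0$. They also assume that $\liminf_t\int K_t(x,z)\mu(dz)>0$ for $\mu$-almost all $x$. These hypotheses do not imply consistency.

Take $d=M=1$, a computation at every instant, $\varepsilon_t=1/t$ and $h_t=t^{-1/4}$. Let
$$K_t(x,z)=h_t^{-1}\mathbf 1_{[0<|x-z|\le h_t]},\qquad\mu=\tfrac12\delta_0+\tfrac12\mathrm{Unif}[0,1],\qquad Y=\mathbf 1_{[X=0]}.$$
Then $\int K_t(x,z)\mu(dz)\ge1/2$ on $[0,1]$, and all their hypotheses hold. At $x=0$, however, an update gives positive weight only to zero responses. On the event $\{Y_1^1=0\}$ we have $r_t^1(0)=0$ for all $t$, while $r(0)=1$. The risk is thus at least $1/4$. The gap in their proof lies in the verification of Stone's first condition, where two sequences of expectations are identified through a recursion that is not closed.

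What is missing is convergence of the local averages. For $u\in\mathcal C$ write, with $0/0=0$,
$$\bar K_u(x)=\int K_u(x,z)\mu(dz),\qquad A_uf(x)=\frac{1}{\bar K_u(x)}\int K_u(x,z)f(z)\mu(dz).$$

**Proposition 4.1.** *Drop Assumption 1, keeping only $\gamma_u\le1$. Let $Y$ be bounded. Suppose that, $\mu$-almost everywhere, $\liminf\bar K_u>0$ and $A_ur\to r$ as $|u|\to\infty$. If (F) holds and $\gamma_n^*\to0$, then (1.1) holds. If moreover $\gamma_n^*=O(n^{-a})$ for some $a>0$, then (1.2) holds for every $p$.*

Under the hypotheses of Biau and Zenine, $A_ur\to r$ is automatic when $\mu$ has a density $f$ and $L(\|\cdot\|)$ is integrable. Indeed, $\int K_u(x,z)|r(z)-r(x)|f(z)dz\to0$ at the common Lebesgue points of $f$ and $rf$ (Stein, 1970, Chapter III).

## 5 Proofs

Throughout, $C$ is a constant that may change between occurrences. We often omit the argument $x$. The $\sigma$-field generated by the observations of time at most $t$ is $\mathcal F_t$.

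### 5.1 Some preliminary results

Let $\mathbb B(x,h)$ be the closed ball with center $x$ and radius $h$. Let $f^*(x)$ be the supremum over $h>0$ of the $\mu$-averages of $|f|$ on $\mathbb B(x,h)$. The following facts hold for every probability measure $\mu$ on $\mathbb R^d$. For the first two see Mattila (1995, Chapter 2), and for the third see Györfi et al. (2002, Lemma 6.2).

- **(D1)** For $f\in L^1(\mu)$ and $\mu$-almost all $x$, the average of $|f-f(x)|$ on $\mathbb B(x,h)$ tends to 0 with $h$, and $\liminf_{h\to0}h^{-d}\mu(\mathbb B(x,h))>0$.
- **(D2)** The map $f\mapsto f^*$ is of weak type $(1,1)$. Consequently it is bounded on $L^p(\mu)$ for $p>1$, and $f^*$ is integrable when $|f|\log^+|f|$ is.
- **(D3)** For all $z$ and all $a>0$, $\mu\{x:\mu(\mathbb B(x,\|x-z\|))\le a\}\le C_da$.

The first lemma is essentially due to Greblicki et al. (1984).

**Lemma 5.1.** *Let Assumption 1 hold and let $f\in L^1(\mu)$. For $\mu$-almost all $x$,*
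$$\inf_{u\in\mathcal C}\bar K_u(x)>0,\qquad\sup_{u\in\mathcal C}A_u|f|(x)\le f^*(x)/c,\qquad\lim_{|u|\to\infty}A_uf(x)=f(x).$$

*Proof.* Choose $s>0$ with $L(s)>0$. Then $\bar K_u(x)\ge cL(s)h_u^{-d}\mu(\mathbb B(x,sh_u))$. The bandwidths are bounded, so (D1) gives the first claim.

The function $z\mapsto L(\|x-z\|/h_u)$ is the integral of the indicators of its level sets. These sets are balls centered at $x$, and averages on open or degenerate balls are limits of averages on closed ones. This gives the second claim.

By the same argument, the points with $\|z-x\|\le\delta$ contribute to $A_u(|f-f(x)|)(x)$ at most $1/c$ times the supremum of the averages of $|f-f(x)|$ on $\mathbb B(x,h)$, $h\le\delta$. By (D1), this is small when $\delta$ is small. The other points contribute at most
$$h_u^{-d}L(\delta/h_u)\big(\|f\|_1+|f(x)|\big)/\bar K_u(x).$$
This tends to 0, because monotonicity and integrability imply $s^dL(s)\to0$ as $s\to\infty$. ∎

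By induction on time, the solution of $z_v=(1-\omega_v)(Pz)_v+\xi_v$ is

$$z_v=\mathbf E_v\sum_{k\le\nu}\xi_{V_k}\prod_{l<k}(1-\omega_{V_l}). \tag{5.1}$$

When $0\le\omega_v\le1$, an inequality in the recursion gives the same inequality in (5.1). Applying the formula to (2.1), we get
$$r_v=\sum_uW_{v,u}Y_u,\qquad W_{v,u}=w_u\,\mathbf E_v\sum_{k\le\nu}\mathbf 1_{[V_k=u]}\prod_{l<k}(1-w_{V_l}).$$
The weights $W_{v,u}$ are nonnegative, sum to 1 over $u$, and do not involve the responses.

Let $q_u=\mathbb Ew_u$, which equals $\varepsilon_u\bar K_u$ on $\mathcal C$. The observations along a path are independent, so
$$\bar W_{v,u}:=\mathbb EW_{v,u}=q_uG_{v,u},\qquad G_{v,u}:=\mathbf E_v\sum_{k\le\nu}\mathbf 1_{[V_k=u]}\prod_{l<k}(1-q_{V_l})\le\phi(v,u).$$
The total weight of the observations of time at most $n$ is
$$S_v^n=\sum_{|u|\le n}W_{v,u}=\mathbf E_v\prod_{k:|V_k|>n}(1-w_{V_k}).$$
Its expectation $\bar S_v^n$ is given by the same formula with $q$ in place of $w$.

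**Lemma 5.2.** *If $\inf_u\bar K_u(x)>0$ and $F_t^i\to0$, then $\bar S^n_{(i,t)}(x)\to0$ for every $n$.*

*Proof.* Put $\lambda=\min(1,\inf_u\bar K_u(x))$. Then $1-q_u\le e^{-\lambda\varepsilon_u}$, and Jensen's inequality gives
$$\bar S_v^n\le\exp\Big(\sum_{|u|\le n}\varepsilon_u\Big)\mathbf E_ve^{-\lambda\Lambda}\le\exp\Big(\sum_{|u|\le n}\varepsilon_u\Big)F_v^\lambda.\qquad∎$$

Almost sure convergence requires control of all nodes at once, although there may be exponentially many backward paths. The next lemma provides it. Averaging cannot create a new maximum, so only the nodes that receive a positive perturbation need to be counted.

**Lemma 5.3 (A maximal inequality).** *Fix $x$, and let $U_v=(1-\omega_v)(PU)_v+\xi_v$, where $\omega=w$ or $\omega=q$. Suppose that $\xi_v=0$ outside $\mathcal C$, that $\xi_v$ is $\mathcal F_{|v|}$-measurable, and that for a constant $b>0$,*
$$|\xi_v|\le b,\qquad\mathbb E[\xi_v\mid\mathcal F_{|v|-1}]=0,\qquad\mathbb E[\xi_v^2\mid\mathcal F_{|v|-1}]\le b^2q_v.$$
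*Let $J\subset\mathcal C$ be a random set such that $\{v\in J\}$ is independent of $\mathcal F_{|v|-1}$, and $\xi_v\le0$ whenever $v\notin J$. Then, for every even $m\ge2$,*
$$\big\|\sup_vU_v\big\|_{L^m(\mathbb P)}\le C_m\,b\,(\mathbb E\#J)^{1/m},$$
*where $C_m$ depends on $m$ only.*

*Proof.* By scaling, take $b=1$. Fix $v\notin\mathcal I$ and put $z=(PU)_v$, which is $\mathcal F_{|v|-1}$-measurable. Taylor's formula gives
$$U_v^m\le(1-\omega_v)z^m+m(1-\omega_v)^{m-1}z^{m-1}\xi_v+m^2(|z|+1)^{m-2}\xi_v^2.$$
The variable $\xi_v$ is conditionally centered, and $|(1-\omega_v)^{m-1}-1|\le m\omega_v$. So the conditional mean of $(1-\omega_v)^{m-1}\xi_v$ has modulus at most $mq_v$. Hence, for a constant $R$ depending only on $m$,
$$\mathbb E[U_v^m\mid\mathcal F_{|v|-1}]\le(1-q_v)z^m+2m^2q_v(|z|+1)^{m-1}\le\Big(1-\frac{q_v}2\Big)z^m+\frac{q_v}2R^m.$$
By convexity, $\mathbb Ez^m\le\sum_uP(v,u)\mathbb EU_u^m$. Since $U=0$ on $\mathcal I$, induction gives $\|U_v\|_m\le R$ and $\|(PU)_v\|_m\le R$ for all $v$.

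If $v\notin J$, then $U_v\le\max(0,(PU)_v)$. If $v\in J$, then $U_v\le|(PU)_v|+1$. A second induction shows that
$$0\le\sup_vU_v\le\Big(\sum_u\mathbf 1_{[u\in J]}\big(|(PU)_u|+1\big)^m\Big)^{1/m}.$$
The two factors in each summand are independent. The sum therefore has expectation at most $(R+1)^m\,\mathbb E\#J$. ∎

### 5.2 Proof of Theorem 3.1

In the sufficiency proofs we fix $i$ with $F_t^i\to0$. Limits in $v$ are taken along $v=(i,t)$, while suprema run over all nodes.

**Sufficiency in (i).** Let $f(z)=\mathbb E[Y^2\mid X=z]$ and
$$\Gamma(x)=2r(x)^2+2\max\{\mathbb EY^2,f^*(x)/c\}.$$
By the conditional Jensen inequality, $f\log^+f$ is integrable. Thus $\Gamma\in L^1(\mu)$ by (D2).

Fix $x$ such that $\Gamma(x)<\infty$ and Lemma 5.1 applies to $f$ and $r$. Then $\mathbb E[w_u(Y_u-r(x))^2]\le q_u\Gamma$ for all $u$. The error $e_v=r_v(x)-r(x)$ satisfies
$$e_v=(1-w_v)(Pe)_v+w_v(Y_v-r(x)),$$
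so $\mathbb Ee_v^2\le\Gamma$ by convexity and induction. For $v\in\mathcal C$, the Cauchy–Schwarz inequality gives
$$\big|\mathbb E[w_v(1-w_v)(Y_v-r(x))]\big|\le q_v\big(|A_vr-r|+\gamma_v\sqrt\Gamma\big).$$
Expand the square and use the independence of $(X_v,Y_v)$ and $(Pe)_v$. This yields
$$\mathbb Ee_v^2\le(1-q_v)(P\,\mathbb Ee^2)_v+q_v\delta_v,\qquad\delta_v=2\sqrt\Gamma\,|A_vr-r|+3\gamma_v\Gamma.$$
The same inequality holds with $\delta_v=\Gamma$ on $\mathcal I$, and with $\delta_v=0$ at the remaining nodes. By (5.1), $\mathbb Ee_v^2\le\sum_u\bar W_{v,u}\delta_u$. Since $\delta_u\to0$ as $|u|\to\infty$, Lemma 5.2 gives $\mathbb Ee_v^2\to0$. Dominated convergence proves (1.1).

**Proof of (ii).** We show that, for every measurable $\psi\ge0$,

$$\sup_v\mathbb E\int\Big(\sum_uW_{v,u}\psi(Y_u)\Big)^2d\mu\le C\,\mathbb E\psi(Y)^2. \tag{5.2}$$

This suffices. The estimate is linear in the responses, and part (i) applies to $Y\mathbf 1_{[|Y|\le n]}$. By (5.2), the remainder contributes at most $C\,\mathbb E[Y^2\mathbf 1_{[|Y|>n]}]$ to the risk, uniformly in $t$.

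The initial nodes contribute at most $\max_{u\in\mathcal I}\psi(Y_u)$ to the sum in (5.2). This variable has second moment at most $M\,\mathbb E\psi(Y)^2$.

Let $R_v=\sum_{u\in\mathcal C}W_{v,u}\psi(Y_u)$ and $g=(\mathbb E[\psi(Y)\mid X=\cdot])^*/c$. By Lemma 5.1, $\mathbb E[w_u\psi(Y_u)]\le q_ug$ on $\mathcal C$, and hence $\mathbb ER_v\le g$. Expanding the square gives, for $v\notin\mathcal I$,
$$\mathbb ER_v^2\le(1-q_v)(P\,\mathbb ER^2)_v+2q_vg^2+\mathbb E[w_v^2\psi(Y_v)^2].$$
By (5.1),
$$\mathbb ER_v(x)^2\le2g(x)^2+\mathbb E[\psi(Y)^2H_v(x,X)],$$
where
$$H_v(x,z)=\sum_{u\in\mathcal C}\gamma_u\chi_u,\qquad\chi_u=G_{v,u}(x)\,\varepsilon_uK_u(x,z)\le1.$$

Put $a=\mu(\mathbb B(x,\|x-z\|))$. Since $L$ is nonincreasing, $\bar K_u(x)\ge caK_u(x,z)$. Therefore $ca\sum_u\chi_u\le\sum_u\bar W_{v,u}\le1$. Under these constraints, $\sum_u\gamma_u\chi_u$ is largest when the mass is put on the largest gains. Thus
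$$H_v(x,z)\le\sum_{n\ge1}\gamma_n^*\,\mathbf 1_{[(n-1)ca<1]}.$$
By (D3), uniformly in $v$ and $z$,
$$\int H_v(x,z)\mu(dx)\le1+\frac{C_d}c\sum_{n\ge2}\frac{\gamma_n^*}{n-1}<\infty.$$
Finally, $\int g^2d\mu\le C\,\mathbb E\psi(Y)^2$ by (D2). This proves (5.2).

**Sufficiency in (iii).** The condition on the gains is equivalent to $N(s)\le Cs^{-p}$ for all $s>0$. By linearity we may assume $Y\ge0$. Fix an even $m\ge4p$, and put $g=r^*/c\in L^p(\mu)$. In Steps 1 and 2, $x$ is a point at which $g(x)<\infty$ and Lemma 5.1 applies to $r$.

*Step 1: for every $n$, $S_v^n\to0$ almost surely.* The difference $U=S^n-\bar S^n$ satisfies
$$U_v=(1-q_v)(PU)_v+\mathbf 1_{[|v|>n]}(q_v-w_v)(PS^n)_v.$$
Write $U=\sum_{j\ge0}U^j$, where $U^j$ solves this recursion with the last term retained only on
$$J=\{u\in\mathcal C:|u|>n,\ 2^{-j-1}<\gamma_u\le2^{-j}\}.$$
Since $0\le S^n\le1$, Lemma 5.3 applies with $b=2^{-j/2}$ and $\#J\le C2^{jp}$. It gives $\|\sup_vU_v^j\|_m\le C2^{-j/4}$.

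The gains tend to zero. Hence $J$ is empty for all $j<j(n)$, where $j(n)\to\infty$. Using Lemma 5.2, we get
$$\big\|\limsup_vS_v^n\big\|_m\le C2^{-j(n)/4}.$$
The left side is nondecreasing in $n$, and the right side tends to zero. So the left side vanishes for every $n$.

*Step 2: an upper bound.* We sort the observations by the size of the jump they can cause. For $s>0$,

$$\mathbb E\#\{u\in\mathcal C:\gamma_uY_u>s\}=\mathbb EN(s/Y)\le Cs^{-p}\,\mathbb EY^p. \tag{5.3}$$

For $j\ge0$, now let $J_j=\{u\in\mathcal C:2^{-j-1}<\gamma_uY_u\le2^{-j}\}$, and set
$$y_u^j=Y_u\mathbf 1_{[u\in J_j]},\qquad\bar y_u^j=\frac{\mathbb E[w_uy_u^j]}{q_u},\qquad U_v^j=\sum_{u\in\mathcal C}W_{v,u}(y_u^j-\bar y_u^j).$$
The numbers $\bar y_u^j$ are nonnegative, and $\sum_j\bar y_u^j\le A_ur\le g$.

The array $U^j$ satisfies the recursion of Lemma 5.3 with $\omega=w$ and $\xi_u=w_u(y_u^j-\bar y_u^j)$ on $\mathcal C$. This perturbation is independent of the past, centered, and nonpositive outside $J_j$. Both $y_u^j$ and $\bar y_u^j$ lie in $[0,2^{-j}/\gamma_u]$. Consequently
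$$|\xi_u|\le2^{-j},\qquad\mathbb E\xi_u^2\le2^{-j}\,\mathbb E|\xi_u|\le2^{1-j}q_ug.$$
We may thus take $b=2^{-j/2}(1+2g)^{1/2}$. Also, $\mathbb E\#J_j\le C2^{jp}$ by (5.3). Lemma 5.3 shows that $\Xi_k=\sum_{j\ge k}\sup_vU_v^j$ satisfies

$$\|\Xi_k(x)\|_m\le C2^{-k/4}(1+g(x))^{1/2}, \tag{5.4}$$

with $C$ independent of $x$ and $k$. In particular, $\Xi_k$ decreases to 0 almost surely.

Let $\mathcal E_k=\mathcal I\cup\{u\in\mathcal C:\gamma_uY_u>2^{-k}\}$. This set does not depend on $x$, and it is almost surely finite by (5.3). On $\mathcal C$ we have $Y_u=Y_u\mathbf 1_{[u\in\mathcal E_k]}+\sum_{j\ge k}y_u^j$. Therefore

$$r_v\le\sum_{u\in\mathcal E_k}W_{v,u}Y_u+\Xi_k+\sum_{u\in\mathcal C}W_{v,u}A_ur. \tag{5.5}$$

By Step 1, the first sum tends to 0. By Step 1 and Lemma 5.1, the last sum tends to $r(x)$. Letting $k\to\infty$ gives $\limsup_vr_v(x)\le r(x)$ almost surely.

*Step 3: conclusion.* Apply Step 2 to the responses $n-\min(Y,n)$, for each integer $n$. The weights sum to 1. Hence, for $\mu$-almost all $x$, almost surely,
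$$\liminf_vr_v(x)\ge\sup_n\mathbb E[\min(Y,n)\mid X=x]=r(x).$$
By Fubini's theorem, almost surely, $r_v\to r$ $\mu$-almost everywhere. Moreover, (5.5) with $k=0$ gives
$$0\le r_v(x)\le\max_{u\in\mathcal E_0}Y_u+\Xi_0(x)+g(x).$$
By (5.4), $\mathbb E\int\Xi_0^p\,d\mu<\infty$. The right side is thus almost surely in $L^p(\mu)$, and dominated convergence proves (1.2).

**Necessity of (F).** Let $Y$ be a symmetric random sign independent of $X$, so that $r=0$. The learning rates are bounded, because $cL(0)\varepsilon_u\le h_u^d$. If $X$ is uniform on a large enough cube, the integrability of $L$ therefore gives $q_u(x)\le\min(1,\varepsilon_u)/2$ for all $x$ and all $u\in\mathcal C$.

It follows that $1-q_u\ge e^{-\varepsilon_u}$ on $\mathcal C$, and so $\bar S_v^1\ge F_v$. Since there are $M$ initial nodes,
$$\mathbb Er_v(x)^2=\sum_u\mathbb EW_{v,u}^2\ge\frac{\mathbb E(S_v^1)^2}M\ge\frac{F_v^2}M.$$
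Thus (1.1) forces $F_t^i\to0$. So does (1.2), since it implies (1.1) for bounded responses.

**Necessity of the conditions on the gains.** Take $X\equiv0$, so that $W_{u,u}(0)=w_u(0)\ge c\gamma_u$ on $\mathcal C$. If $Y$ is a random sign, then $\mathbb Er_u(0)^2\ge c^2\gamma_u^2$. Hence (1.1) for all $i$ forces $\gamma_u\to0$, that is, $\gamma_n^*\to0$.

Suppose now that $\sup_ss^pN(s)=\infty$. Choose $s_k\in(0,1)$ with $N(s_k)\ge2^ky_k^p$, where $y_k=k/s_k$. Let the law of $Y$ be $\sum_{k\ge1}2^{-k}y_k^{-p}\delta_{y_k}$, with the remaining mass at 0. Then $\mathbb EY^p=1$, and for every $b>0$,
$$\sum_{u\in\mathcal C}\mathbb P(\gamma_uY_u>b)\ge\sum_{k\ge b}2^{-k}y_k^{-p}N(s_k)=\infty.$$
By the second Borel–Cantelli lemma, $\sup_u\gamma_uY_u=\infty$ almost surely. Since $r_u(0)\ge c\gamma_uY_u$, the estimates of at least one processor are unbounded, and (1.2) fails. ∎

**Proof of Proposition 4.1.** We may assume $0\le Y\le1$. We may also treat nodes with $\gamma_u=0$ as noncomputing. The sufficiency proofs of (i) and (iii) use Assumption 1(a) only through Lemma 5.1.

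Here we can take $\Gamma=g=1$, and the convergence $A_ur\to r$ is assumed. The proof of Lemma 5.2 needs a lower bound on $\bar K_u(x)$ only for $|u|>n$. It therefore applies for large $n$, and the conclusion extends to all $n$ by monotonicity. This gives (1.1).

For (1.2), run Steps 1 and 2 with any $p>\max(1,1/a)$, once for $Y$ and once for $1-Y$. They give pointwise almost sure convergence. Fubini's theorem and bounded convergence finish the proof. ∎

### 5.3 Proof of Proposition 3.1

(i) Put $B'=M(B_1+B_2+1)$ and start the chain at $(i,t)$. If $t\le B'+1$, it can reach $\mathcal I$ within $B'$ steps by staying on processor $i$.

Otherwise, choose $j$ with $(j,t-B')\in\mathcal C$. Choose also a route from $i$ to $j$ made of at most $M-1$ links that are used infinitely often. Let the chain stay on its current processor until the next link of the route is available, and then cross it. Each crossing, waiting included, lowers the time by at most $B_1+B_2+1$. After reaching $j$, let the chain stay there until time $t-B'$.

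In both cases the path has at most $B'$ steps, each of probability at least $\alpha$. Assumption 2(a) follows with $B=B'+1$ and $\beta=\alpha^{B'}$. Part (b) is immediate.

(ii) Write $\theta_k=|V_k|$, with $\theta_0=t$. Since $\theta_{k-1}-\theta_k\le D_{\theta_k}$ and $(sD_s)$ is increasing,
$$\sum_{k=1}^\nu\frac1{\theta_k}\ge\sum_{s<t}\frac1{sD_s}=:H_t\to\infty.$$
Let $I_k$ indicate that the chain is in $\mathcal C\cup\mathcal I$ at one of the steps $k,\dots,k+B-1$. If $k\le\nu-B$ and $I_k=1$, one of these nodes has learning rate at least $C_1/\theta_k$. Thus
$$\sum_{k<\nu}\frac{I_k}{\theta_k}\le\frac{B\Lambda}{C_1}+B,\qquad\text{while}\qquad\sum_{k<\nu}\frac{\mathbf E_v[I_k\mid V_0,\dots,V_k]}{\theta_k}\ge\beta(H_t-1).$$
Split the difference of these two sums according to $k$ modulo $B$. Each part is a sum of martingale differences, with second moment at most $\sum_ss^{-2}$. The difference is therefore bounded in $L^2$, uniformly in $t$. Hence $\Lambda\to\infty$ in probability.

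(iii) Let processor 1 compute at even instants and processor 2 at odd instants, without combining. At any other instant $t$, a processor takes the mean of its current value and the other processor's value from time
$$\tau_t=\min\{s\ge1:s+D_s\ge t+1\}.$$
Assumption 2 holds with $B=2$ and $\beta=1/2$.

Call a step of the chain a *switch* if it changes processor. By minimality of $\tau_t$, a switch that lands at time $s\ge2$ lowers the time by at least $D_{s-1}$. So the starting times of the switches that start in $(2^k,2^{k+1}]$ are at least $D_{2^k}$ apart. The sum of the reciprocals of all starting times is thus at most
$$\sum_{k\ge0}\big(2^{-k}+1/D_{2^k}\big)=:Q,$$
which is finite by Cauchy condensation.

At every averaging node, the chain switches with probability $1/2$. The expected sum of $1/|u|$ over the averaging nodes visited is therefore at most $2Q$. Every computing node on the path is followed by an averaging or an initial node. If $\varepsilon_u\le C_2/|u|$, we get $\mathbf E_v\Lambda\le C_2(2Q+1)$. By Jensen's inequality, $F_v\ge e^{-C_2(2Q+1)}$ for all $v$. ∎

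### 5.4 Proof of Proposition 3.2

We identify nodes with times. Put $\eta_s=h_s^{d/2}$ and $\gamma_s=1/(s\eta_s^2)$. For large $s$, the monotonicity assumptions give
$$s^{-1/2}\le\eta_s\le1,\qquad0\le\eta_s-\eta_{s+1}\le1/s,\qquad1\le\gamma_s/\gamma_{s+1}\le2.$$

*The computing times.* Start from a large $s_1\ge16$. Let $s_{n+1}$ be the first $s>s_n$ with $\eta_s\le\eta_{s_n}-1/s_n$. Then
$$1/s_n\le\eta_{s_n}-\eta_{s_{n+1}}\le2/s_n\le\eta_{s_n}/2.$$
It follows that

$$\sum_{l\ge n}\frac1{s_l}\le\eta_{s_n},\qquad\log\frac{\eta_{s_n}}{\eta_{s_{n+1}}}\le4\gamma_{s_n}\eta_{s_n}. \tag{5.6}$$

Since $(\gamma_s)$ is nonincreasing,
$$8\sum_n\gamma_{s_n}^2\eta_{s_n}\ge\sum_{s\ge s_1}\gamma_s\log\frac{\eta_s^2}{\eta_{s+1}^2}=\sum_{s\ge s_1}\gamma_s\Big(\log\frac{s+1}s-\log\frac{\gamma_s}{\gamma_{s+1}}\Big)=\infty.$$
The last series diverges because $\sum_s\gamma_s/s=\infty$ and $\gamma_s\log(\gamma_s/\gamma_{s+1})\le2(\gamma_s-\gamma_{s+1})$.

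We can thus choose finite sets $T_k\subset\{s_n:n\geq1\}$, with $t_k=\max T_k$, such that
$$\min T_{k+1}>2t_k,\qquad\sum_{s\in T_k}\gamma_s^2\eta_s\ge k^3.$$
Let $\mathcal C$ be the union of the sets $T_k$ and of the integer intervals $(t_k,2t_k]$. These intervals ensure (F).

*The distribution.* Let $\mu$ have density proportional to $\|x\|^{-d/2}$ on the unit ball. Considering the cases $h\le\|x\|/2$ and $h>\|x\|/2$ separately, we see that $\mu(\mathbb B(x,h))\le Ch^d\|x\|^{-d/2}$.

For $s\in T_k$, the shell $Q_s=\{x:h_s/4\le\|x\|\le h_s/2\}$ has measure $(2^{-d/2}-4^{-d/2})\eta_s$. If $x\in Q_s$, $l\in T_k$ and $l>s$, then $q_l(x)\le C/(l\eta_s)\le1/2$, provided $s_1$ is large. By (5.6), these $q_l(x)$ have a bounded sum. Hence
$$G_{t_k,s}(x)=\prod_{l\in T_k,\,l>s}(1-q_l(x))\ge c_0$$
for a constant $c_0>0$.

Put $O_k=\mathbb B(0,h_{t_k}/2)$ and $f=\sum_kk^{-2}\mathbf 1_{O_k}/\mu(O_k)$. Let $Y$ be $\sqrt{f(X)}$ times an independent symmetric random sign. Then $r=0$ and $\mathbb EY^2<\infty$. If $s\in T_k$, $x\in Q_s$ and $X_s\in O_k$, then $w_s(x)=\gamma_s$. By independence and Jensen's inequality,
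$$\mathbb E\int r_{t_k}^2d\mu\ge\sum_{s\in T_k}\int_{Q_s}G_{t_k,s}^2\,\mathbb E[w_s^2f(X_s)]\,d\mu\ge\frac{c_0^2}{k^2}\sum_{s\in T_k}\gamma_s^2\mu(Q_s).$$
The right side is at least a positive constant times $k$. ∎

### 5.5 Proof of Theorem 3.2

The bandwidths ensure that $\gamma_u\le1$, and that $h_s\le1$ for $s\ge\kappa L(0)$. Fix $x\in\mathcal S$. At computing nodes with $|u|\ge\kappa L(0)$,
$$\frac{3BD}{\beta|u|}\le q_u\le\frac{c_+\kappa}{|u|}.$$
In particular, $q_u\le C/|u|$ at all nodes.

We first show that $\bar S_v^s\le(2s/|v|)^3$ for every integer $s\ge\max(\kappa L(0),BD)$. This is trivial if $|v|\le2s$. If $t=|v|>2s$, the nodes $V_0,\dots,V_B$ all have time at least $t-BD>s$. Assumption 2(a), the Markov property and induction on time give
$$\bar S_v^s=\mathbf E_v\Big[\bar S^s_{V_B}\prod_{k<B}(1-q_{V_k})\Big]\le\Big(1-\frac{3BD}t\Big)\Big(\frac{2s}{t-BD}\Big)^3\le\Big(\frac{2s}t\Big)^3.$$
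By monotonicity in $s$, $\bar S_v^s\le C(s/|v|)^3$ for all $s\ge1$. Summing over dyadic ranges of $|v|/|u|$ yields

$$\sum_u\bar W_{v,u}\big(|v|/|u|\big)^2\le C. \tag{5.7}$$

Now let $|v|=t\ge2M_0n_0$, and recall that $\bar\gamma_s=1/(sh_s^d)$. Conditioning on all the $X_u$ and using Jensen's inequality, we obtain
$$\mathbb E|r_v(x)-r(x)|^2\le C\sum_u\mathbb E\big[W_{v,u}\|X_u-x\|^2+W_{v,u}^2\big].$$
If $W_{v,u}>0$, then $\|X_u-x\|\le Ch_{|u|}$. Also, $W_{v,u}\le C\bar\gamma_{|u|}\phi(v,u)$. Both bounds hold at the initial nodes too, since $\mathcal S$ is bounded and $h_1$ lies between two positive constants.

For $s\le t$ we have $h_s\le(t/s)h_t$ and $\bar\gamma_s\le(t/s)\bar\gamma_t$. By (3.1) and (5.7), the risk is therefore at most
$$C\Big(h_t^2+\frac{\bar\gamma_t}{M_0}\Big)+C\bar\gamma_t\sum_{|u|>t-n_0}\bar W_{v,u}.$$
The chain visits at most one node of each time, and $\bar W_{v,u}\le q_u\phi(v,u)$. The last sum is thus at most $Cn_0/t\le C/M_0$. Finally, $\bar\gamma_t/M_0\le h_t^2$ by the choice of $h_t$. The risk is at most $Ch_t^2$, as claimed. ∎
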